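\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\alg}{\texttt{imbalance-correcting algorithm}}
\newcommand{\din}{d^{\,\mathrm{in}}}
\newcommand{\dout}{d^{\,\mathrm{out}}}
\newcommand{\finish}{\hfill$\bullet$}

\title{A short proof of finite-time convergence for the
imbalance-correcting algorithm on strongly connected digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the \alg\ of Gharesifard and Cort\'es, in which
every vertex of a weighted digraph adds any excess of incoming over
outgoing weight to one of its lightest out-edges. They proved that, on a
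finite strongly connected digraph, the algorithm reaches a
weight-balanced assignment in finite time, for all positive real initial
weights and all ways of breaking ties. Our main contribution is a short,
self-contained proof of this theorem. In place of a Lyapunov function, a
set-valued invariance principle and a token-propagation lemma, it uses a
count made at a single edge. As a by-product, we bound the number of
rounds. For unit initial weights, the worst case over strongly connected
digraphs with at most $n$ vertices is $n^{\Theta(n)}$, regardless of how
ties are broken.
\end{abstract}

\noindent\textbf{Key words.} Weight-balanced digraphs, distributed
algorithms, finite-time convergence, chip-firing

\section{Introduction}

Many coordination laws for directed networks require each agent to
receive the same total edge weight as it sends out. Such networks are
called weight-balanced. They arise in average consensus~\cite{OM} and in
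traffic flow, where a centralized construction of the weights has long
been known~\cite{HT}. Gharesifard and Cort\'es~\cite{GC} showed that the
agents can find the weights themselves, by a local rule called the \alg.
Its finite-time convergence on strongly connected
digraphs~\cite[Theorem~4.4]{GC} is their main result on weight
balancing, and it also underlies their construction of doubly stochastic
weights by self-loop addition.

The proof in~\cite{GC} treats the algorithm as a set-valued dynamical
system. It shows that the evolution map is closed, that the total
absolute imbalance is a Lyapunov function, and that evolutions are
bounded. It then applies a set-valued LaSalle invariance principle,
identifies the limiting level set, and argues separately that this set
is reached in finite time. Three of these steps rest on a lemma, proved
by an induction on the number of visited vertices, stating that tokens
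sent along lightest edges visit the whole digraph. Later work gave other
algorithms for integer weights~\cite{RCH,R,RH}. The only other analysis
of the original algorithm that we know of is in~\cite[Section~3.2]{R},
where a polynomial bound for one of these algorithms is stated to apply
to it as well. We show below that the \alg\ admits no such bound.

We make two contributions. First, we prove the convergence theorem in
its full generality by a direct argument that uses no outside result.
Say that a vertex \emph{fires} when it raises the weight of an edge. In
an evolution that never stops, some vertex fires infinitely often and
some vertex never fires. Hence some edge leads from a vertex that fires
infinitely often to one that does not. The weight of this edge stays
bounded, and the lightest-edge rule then forces its tail to stop firing.
Choosing the edge in this way removes any need to follow tokens through
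the network. Second, we address the time complexity, which is left open
in~\cite[Remark~4.5]{GC}. For unit initial weights, the worst case over
strongly connected digraphs with at most $n$ vertices is $n^{\Theta(n)}$
rounds.

Several ingredients come from earlier work. The two observations in
Lemma~\ref{le:merge}, which we prove afresh, are already used inside the
proof in~\cite{GC}. Comparing how often adjacent vertices fire, starting
from one that never does, is a standard device in chip-firing
games~\cite{T,BL}. Related reasoning is used in~\cite{RH} for a
different algorithm, with integer weights, capacity constraints and
two-way communication. The lightest-edge rule is a weighted analogue of
the edge-counting and least-used-first rules for graph
exploration~\cite{KS,CIKK}. Our slow digraphs adapt the ``reset''
examples of that literature~\cite{KS}; see~\cite{E} for exponentially
long chip-firing games.

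Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conv}
describes the algorithm and contains the complete convergence proof.
Section~\ref{sec:time}, on which that proof does not depend, treats the
time complexity. Section~\ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a digraph with $n\ge2$ vertices. It is \emph{strongly
connected} if every vertex can be reached from every other one by a
directed path. A \emph{weight assignment} is a map
$a:E\to\mathbb{R}_{>0}$. The weighted in-degree, the weighted out-degree
and the \emph{imbalance} of a vertex $v$ are
\[
\din(v)=\sum_{(u,v)\in E}a(u,v),\qquad
\dout(v)=\sum_{(v,w)\in E}a(v,w),\qquad
\omega(v)=\din(v)-\dout(v).
\]
We call a vertex \emph{positive} or \emph{negative} according to the
sign of its imbalance. The assignment is \emph{weight-balanced} if all
imbalances vanish. Since $\sum_v\omega(v)=0$, any other assignment has
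both a positive and a negative vertex.

Self-loops do not affect imbalances, and the algorithm of~\cite{GC}
never selects them. We therefore assume, without loss of generality,
that $G$ has none.

\section{Convergence of the imbalance-correcting
algorithm}\label{sec:conv}

The \alg\ starts from an arbitrary weight assignment $a_0$. A subscript
$t$ refers to the assignment at the start of round $t=0,1,2,\dots$ In
round $t$:
\begin{enumerate}
\item[(i)] each vertex $u$ with $\omega_t(u)>0$ \emph{fires}, that is,
it selects one of its out-edges of minimum weight in $a_t$ and adds
$\omega_t(u)$ to that weight;
\item[(ii)] all other weights stay as they are.
\end{enumerate}
Ties are broken arbitrarily, and any resulting sequence $(a_t)$ is an
\emph{evolution}. These are exactly the evolutions of the set-valued map
$f_{\mathrm{imcor}}$ of~\cite{GC}. Weights never decrease, and a
weight-balanced assignment never changes. We begin by recording what a
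round does to the imbalances.

\begin{lemma}[Imbalances merge but never split]\label{le:merge}
Along any evolution, for all $t$ and $v$,
\begin{enumerate}
\item[\textup{(a)}] if $\omega_t(v)\ge0$, then $\omega_{t+1}(v)\ge0$;
\item[\textup{(b)}] $\omega_t(v)=\sum_{u\in S}\omega_0(u)$ for some
$S\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi_t(u)=v$ if $u$ fires along $(u,v)$ in round $t$, and
$\pi_t(u)=u$ if $u$ does not fire. A firing moves the whole imbalance of
$u$ to $\pi_t(u)$, so
\[
\omega_{t+1}(v)=\sum_{u:\ \pi_t(u)=v}\omega_t(u).
\]
Any term with $u\ne v$ is positive, which gives (a). Iterating the
identity gives (b), with $S$ the preimage of $v$ under
$\pi_{t-1}\circ\dots\circ\pi_0$.
\end{proof}

If $a_0$ is not weight-balanced, let $\delta$ be the least positive
number among the finitely many sums in (b). Then every firing raises a
weight by at least $\delta$. This is all the preparation we need.

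\begin{theorem}[Finite-time convergence {\cite[Theorem~4.4]{GC}}]
\label{th:main}
On a strongly connected digraph, every evolution of the \alg, from any
positive real initial weights, reaches a weight-balanced assignment
after finitely many rounds.
\end{theorem}

\begin{proof}
Suppose that no $a_t$ is weight-balanced. Then some vertex fires in
every round, so some vertex fires infinitely often. The set of negative
vertices is never empty and, by Lemma~\ref{le:merge}(a), never gains an
element. So some vertex is always negative and never fires. A path from
the first of these two vertices to the second contains an edge $(u,v)$
such that $u$ fires infinitely often and $v$ does not.

From some round on, $v$ does not fire. Its weighted out-degree then has
a constant value $M$ and its imbalance is at most zero, so
\[
a_t(u,v)\le\din_t(v)\le\dout_t(v)=M .
\]
Whenever $u$ fires in these rounds, it therefore selects an edge of
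weight at most $M$ and raises it by at least $\delta$. This can happen
at most $M/\delta+1$ times to each out-edge of $u$. Hence $u$ fires only
finitely often, a contradiction.
\end{proof}

\begin{remark}[Asynchronous executions]
The theorem still holds if, in each round, only an arbitrary nonempty
subset of the positive vertices fires. Lemma~\ref{le:merge} and its
proof are unchanged. In the proof of the theorem, the bound
$a_t(u,v)\le M$ becomes $a_t(u,v)\le M+P$, where $P$ is the largest sum
in Lemma~\ref{le:merge}(b). \finish
\end{remark}

\begin{example}[Execution on three vertices]\label{ex:three}
Let $N$ be a positive integer, and take the four edges with weights
\[
a_0(u,v)=a_0(v,u)=1,\qquad a_0(u,r)=N,\qquad a_0(r,u)=N+1 .
\]
The imbalances of $u,v,r$ are $1,0,-1$. The unit excess travels back and
forth between $u$ and $v$ until $u$ selects $(u,r)$. The evolution stops
after $2N-1$ or $2N+1$ rounds, depending on one tie. If $u$ instead
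divided its excess equally between its two out-edges, the excess would
be halved every two rounds and would never vanish. Finite-time
convergence thus depends on imbalances not being split. \finish
\end{example}

\section{Time complexity of the algorithm}\label{sec:time}

For an evolution, let $T$ be the first time at which $a_T$ is
weight-balanced. Example~\ref{ex:three} shows that a bound on $T$ must
involve the initial weights. We obtain one by comparing the two ends of
an edge as before, now keeping track of the constants.

\begin{proposition}[Upper bound]\label{pr:upper}
Let $G$ be strongly connected, let $a_0$ be an assignment that is not
weight-balanced, and let $W=\sum_{e\in E}a_0(e)$. Then every evolution
from $a_0$ satisfies $T\le3n^nW/\delta$. In particular, $T\le3n^{n+2}$
for unit initial weights.
\end{proposition}

\begin{proof}
Put $t=T-1$ and choose $r$ with $\omega_t(r)<0$. By
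Lemma~\ref{le:merge}(a), $r$ has not yet fired, so $\dout_t(r)\le W$. By
Lemma~\ref{le:merge}(b), no imbalance ever exceeds $W$.

Let $(u,v)$ be any edge. An out-edge $(u,w)$ either still has its
initial weight, or was no heavier than $(u,v)$ just before its latest
increase. In both cases,
\[
a_t(u,w)\le a_t(u,v)+W\le\din_t(v)+W\le\dout_t(v)+2W .
\]
Summing over the at most $n-1$ out-edges of $u$ and adding $2W$, we get
\[
\dout_t(u)+2W\le n\bigl(\dout_t(v)+2W\bigr).
\]
Along a path of length at most $n-1$ from $u$ to $r$, this gives
$\dout_t(u)\le3Wn^{n-1}$. The total weight of $a_t$ is therefore at most
$3Wn^n$. It is also at least $W+t\delta\ge T\delta$, since every earlier
round added at least $\delta$, and $\delta\le W$. For unit weights,
$W\le n^2$ and $\delta\ge1$.
\end{proof}

The next result shows that, for unit initial weights, this bound can be
improved by at most a constant factor in the exponent.

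\begin{proposition}[Lower bound]\label{pr:lower}
For every even $n\ge8$ there is a strongly connected digraph with $n$
vertices on which every evolution from unit initial weights has
$T\ge(n/2)^{n/2-4}$.
\end{proposition}

\begin{proof}
Write $n=2k+2$. Take a path $p_1\to\dots\to p_k$ and two further edges
$p_k\to\ell_1$ and $p_k\to\ell_2$. Add vertices $q_1,\dots,q_k$, an edge
from each of $p_1,\dots,p_k,\ell_1,\ell_2$ to each $q_j$, and an edge
from each $q_j$ to $p_1$. This digraph is strongly connected. With unit
weights, each $q_j$ has imbalance $k+1$ and every other vertex is
negative. In particular, $\ell_1$ and $\ell_2$ have imbalance $-s$,
where $s=k-1$.

In round $0$, all the $q_j$ fire to $p_1$. From then on at most one
vertex is positive, so the excess follows a walk starting at $p_1$. This
walk must reach both $\ell_1$ and $\ell_2$, say $\ell_1$ first. At that
moment all the $p_i$ have fired and $\ell_2$ is still negative, so
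$\ell_1$ is the positive vertex. By Lemma~\ref{le:merge}(a), $\ell_2$ is
now the only negative vertex. The excess therefore equals $s$ until it
reaches $\ell_2$, which ends the evolution. On its way there it crosses
every edge $(p_i,p_{i+1})$ again. Thus the last increase of each of
these edges is exactly $s$.

Let $f_0=\din_T(p_1)$ and $f_i=a_T(p_i,p_{i+1})$ for $1\le i<k$. Just
before its last increase, $(p_i,p_{i+1})$ had weight $f_i-s\ge1$ and was
a lightest out-edge of $p_i$. So each of the $k$ edges $(p_i,q_j)$ has
final weight at least $f_i-s$. Since $p_i$ is balanced at time $T$, we
have $f_{i-1}\ge f_i+k(f_i-s)$, that is,
\[
f_{i-1}-s\ge(k+1)(f_i-s),\qquad 1\le i<k .
\]
Hence $f_0\ge(k+1)^{k-1}+s$. The weighted in-degree of $p_1$ starts at
$k$ and grows by at most $k(k+1)$ per round. Therefore
\[
T\ge\frac{(k+1)^{k-1}-1}{k(k+1)}\ge(k+1)^{k-3}=(n/2)^{n/2-4}.\qedhere
\]
\end{proof}

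\begin{remark}[No polynomial bound]
Proposition~\ref{pr:lower} holds for every way of breaking ties, and it
uses only unit initial weights. The polynomial bound stated for the
\alg\ in~\cite[Section~3.2]{R} therefore cannot hold on all strongly
connected digraphs. \finish
\end{remark}

\section{Conclusions}\label{sec:concl}

On a strongly connected digraph, the finite-time convergence of the
\alg\ comes down to one incompatibility: a vertex cannot keep raising
its lightest out-edge by at least a fixed amount while one of its
out-neighbors has stopped firing. The same comparison of adjacent
vertices bounds the running time, and for unit initial weights the worst
case over strongly connected digraphs with at most $n$ vertices is
$n^{\Theta(n)}$ rounds. We have not determined the constant in the
exponent, which our bounds place between $1/2$ and $1$. It would also be
useful to identify the classes of digraphs on which the algorithm stops
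in polynomial time.

\end{document}
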